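# The Monopolistic Auction in Equilibrium: Collapse, a Sharp Threshold, and a Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lavi, Sattath and Zohar proposed the monopolistic auction as a way to keep Bitcoin's fee revenue from falling when blocks grow. Truthful bidding is an approximate equilibrium of this auction. We study its exact equilibria, for a single block with impatient users and a myopic miner, and show: (i) without a block size cap, every equilibrium has zero revenue, provided that bids are bounded or that users are independent and their values have finite means; (ii) with a cap $K$, Poisson arrivals and bounded values, there is a sharp threshold at an expected demand of $K\ln 2$. When all users have the same value, every equilibrium earns an exponentially small fraction of the monopolistic revenue below the threshold, and a constant fraction above it; (iii) a randomized variant of the auction earns a $1-O(\epsilon)$ fraction of the monopolistic revenue in every equilibrium, for every cap and every joint distribution of $n$ private values, up to an additive loss of $O(\epsilon^{-7}\ln^4 n)$ times the expected highest value. The variant needs unbiased public randomness. It burns no fees, has no hard-coded price, and gives the miner no reason to add or delete bids.

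## 1 Introduction

As Bitcoin's block reward shrinks, transaction fees must pay for its security. In the pay-your-bid auction, users pay only because they compete for space, so larger blocks can mean lower revenue. Lavi, Sattath and Zohar [16] set out to break this link with the *monopolistic auction* of [13]. The miner includes as many transactions as she likes, up to the cap, and each pays the lowest included bid. With truthful bids she earns the *monopolistic revenue*, the best revenue of any single price, and this can only grow with the cap. She gains nothing from fake bids, and a user in a large market gains little from shading hers.

These arguments bound one user's gain when everyone else is truthful. They leave open what happens when all users collect their small gains. The authors of [16] note that bidding zero is an equilibrium, set it aside because real blocks have a cap, and ask for an analysis of all equilibria. We take up this question, and then return to their design goal.

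Without a cap, bidding zero is the *only* equilibrium outcome (Theorem 1). This holds for arbitrary correlation and information if bids are bounded, and for independent users whose values have finite means.

A cap $K$ helps only if demand is comparable to it (Theorem 2). Suppose that users arrive as a Poisson process, with values at most $h$. If the expected number of users with value above $r$ is at most $(\ln 2-\delta)K$, then the equilibrium price is at most $2r$ plus an exponentially small term. If that number is at least $(\ln 2+\delta)K$, then with high probability the price is at least a constant times $r$, provided that $K$ is large and $r\ge he^{-K/50}$. For users with equal values, pay-your-bid earns almost nothing until blocks are full, whereas the monopolistic auction starts earning when they are about 69% full. Larger blocks therefore destroy revenue in both auctions.

The original goal can nevertheless be met (Theorem 3). In our *lottery auction*, the miner announces a distribution over prices, and the protocol draws a price from it and adds a little noise. For every cap, every equilibrium earns nearly the monopolistic revenue whenever that revenue exceeds the highest value by a large polylogarithmic factor.

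**Earlier Work on the Monopolistic Auction.** Yao [25] proved the conjecture of [16] that the average gain from shading vanishes for i.i.d. values. Deng et al. [9] gave rates and treated small coalitions. These results, like strategy-proofness in the large [2], concern deviations from truthful bidding. Basu et al. [4] study a variant that penalizes unfilled blocks, and Nisan [22] studies repeated blocks with non-strategic users. We know of no earlier bounds on all exact equilibria of the auction in this setting.

**Additional Related Work.** Auctions in which the seller chooses the supply after seeing the bids are studied in [17, 3, 18, 7]. That such a seller may obtain only the competitive price is a familiar theme there, and Theorem 1 is in the same spirit. We know of no counterpart of Theorem 2. Huberman et al. [14] explain Bitcoin's fees through congestion.

Roughgarden [24] and Chung and Shi [6] formalized the incentive requirements for fee mechanisms. Gafni and Yaish [11] bound the equilibrium revenue of pay-your-bid when there are more users than slots. Ganesh et al. [12] let a miner who knows the prior set a reserve price against encrypted bids. Our miner sees all bids, and neither she nor the protocol needs a prior.

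The lottery auction adapts an idea of Nissim et al. [23], who build on [19]: combine a rule that barely reacts to one agent with a small random component that punishes misreports. Their designer can commit to the rule. Here a miner who cannot commit must find the rule optimal. Noise is also used to remove bad equilibria of large markets in [10].

**Terminology.** A user *wins* if her transaction is confirmed. Her utility is her value if she wins, minus her payment. A mechanism is *miner-proof* if a miner who sees all bids cannot increase her expected revenue by adding fake bids or deleting real ones.

**Structure of this paper.** Section 2 gives the model and treats uncapped blocks. Section 3 proves the threshold. Section 4 analyzes the lottery auction, and Section 5 extends that analysis to multiple bids per user. Section 6 discusses limitations. The appendices contain a technical lemma and an existence proof.

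## 2 The Monopolistic Auction

A block holds at most $K\le\infty$ transactions. Sort the real-valued bids as $b_{(1)}\ge b_{(2)}\ge\cdots\ge0$, ordering equal bids uniformly at random. Let $k^*$ be the largest maximizer of $k\,b_{(k)}$ over $k\le K$. The first $k^*$ bids win and pay the price $b_{(k^*)}$. The monopolistic revenue is $R(\mathbf b)=k^*b_{(k^*)}$.

Equivalently, let $\operatorname{num}(\mathbf b,s)=\min\{K,|\{i:b_i\ge s\}|\}$, and say that price $s$ *earns* $s\cdot\operatorname{num}(\mathbf b,s)$. If some bid is positive, the auction selects the lowest price that earns the most.

**Claim 1.** *Fix the other bids and the tie-breaking order, and let $x<y$ be two possible bids of a user.*

1. *If $x$ wins, then $y$ wins, and the price under $y$ either equals the price under $x$ or lies in $(x,y]$.*
2. *If $y$ wins and $x$ loses, then the price under $y$ is at least $x$.*
3. *If $K$ is finite, all other bids are at most $\bar b$, $x\ge(1-1/K)\bar b$, and fewer than $K$ other bids are at least $x$, then $x$ wins.*

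*Proof.* Raising $x$ to $y$ affects only the prices in $(x,y]$, and these earn weakly more. This gives item 1. If the price under $y$ is below $x$, then fewer than $K$ bids are at least $x$, and lowering $y$ to $x$ preserves the price. This gives item 2. For item 3, let $k-1$ other bids be at least $x$. Every index below $k$ yields at most $(k-1)\bar b\le kx$, so $k^*\ge k$. ∎

Consider a joint distribution of the values $\mathbf v$ and bids $\mathbf b$ of $n\ge2$ users, with finite expected utilities. The *regret* of user $i$ is the supremum of her expected gain from replacing $b_i$ by a function of $(v_i,b_i)$. The distribution is an *equilibrium* if all regrets are zero. This is a Bayes correlated equilibrium [5]. It covers every Bayes-Nash equilibrium in which each user knows her own value, whatever else she knows.

**Example 1.** Suppose that $K\ge n$ and all values are $1$. As observed in [16], if everyone bids $1$, a user can bid $1-1/n$ and still win. Her gain is only $1/n$. But the same step is available when everyone bids $1-1/n$, and at every other positive level.

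**Theorem 1.** *Let $K\ge n$, and consider an equilibrium in which either (a) the bids are bounded, or (b) the pairs $(v_i,b_i)$ are independent and the values have finite means. Then all bids are zero almost surely.*

Case (b) includes every Bayes-Nash equilibrium of the i.i.d. model of [16] with a finite mean.

### 2.1 Proof of Theorem 1

We may take $K=n$.

(a) Let $\bar b$ be the essential supremum of the highest bid, suppose that $\bar b>0$, and put $\gamma=\sqrt{1-1/n}$. For some $i$, the event $E=\{b_i>\gamma\bar b\}$ has positive probability. On $E$, let $p$ be the price and $R=R(\mathbf b)$.

For $s\le b_i$, user $i$ is one of at most $n$ users who bid at least $s$, so $s\cdot\operatorname{num}(\mathbf b_{-i},s)\le\gamma^2R$. For $b_i<s\le\bar b$,
$$s\cdot\operatorname{num}(\mathbf b_{-i},s)\le\gamma^{-1}b_i\cdot\operatorname{num}(\mathbf b_{-i},b_i)\le\gamma R.$$
Hence $R(\mathbf b_{-i})\le\gamma R<R$, and $i$ wins. She would also win by bidding $\gamma p$: that price would earn at least $\gamma R$, and no higher price would earn more than $R(\mathbf b_{-i})$.

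Let $\bar p>0$ be the essential supremum of $p$ on $E$. Whenever $E$ occurs, let user $i$ bid $\min\{b_i,\gamma\bar p\}$, which is at least $\gamma p$. By Claim 1 she still wins, and pays at most $\min\{p,\gamma\bar p\}$. This is less than $p$ with positive probability, a contradiction.

(b) We show that the bids are bounded. Choose $s>2(n-1)\sum_i\mathbb E v_i$ so large that all bids are below $s/n$ with probability at least $1/2$. Let $T$ be the probability that some bid exceeds $sn/(n-1)$.

Let user $i$ deviate to $\min\{b_i,s\}$. If all other bids are below $s/n$, she saves $(b_i-s)_+$. By Claim 1, she is harmed only if another bid exceeds $sn/(n-1)$, and then by at most $v_i$. Independence gives $\mathbb E(b_i-s)_+\le2T\,\mathbb E v_i$. Summing over $i$ yields $Ts/(n-1)\le2T\sum_i\mathbb E v_i$, so $T=0$. ∎

## 3 A Cap on the Block Size

Now let $2\le K<\infty$. The users' values form a Poisson process on $[0,h]$ with finite mean measure. The *demand* $D(r)$ is the expected number of users with value above $r$. A user knows only her own value, and from her point of view the others form the same Poisson process.

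As usual in Poisson games [21], an equilibrium is a common mixed strategy under which almost every pair of a value and a bid is a best response. Bidding above one's value never helps, by Claim 1, and it hurts when nobody else arrives. So equilibrium bids do not exceed values. We write $\bar b\le h$ for the essential supremum of the bids.

**Theorem 2.** *Let $\delta>0$.*

1. *If $D(r)\le(\ln2-\delta)K$, then in every equilibrium the price is almost surely at most $2r+6K^3he^{-\delta K}$.*
2. *There are $c>0$ and $K_0$, depending only on $\delta$, such that the following holds. If $K\ge K_0$, $r\ge he^{-K/50}$ and $D(r)\ge(\ln2+\delta)K$, then in every equilibrium, with probability at least $1-e^{-K/200}$, the revenue is at least $crK$ and the price is at least $cr$.*

**Example 2.** Suppose that all users have value $h$, and that $aK$ users are expected, where $a<1$ is fixed. The monopolistic revenue is about $ahK$. By Theorem 2, the equilibrium revenue is exponentially small in $K$ if $a<\ln2$, and is $\Theta(hK)$ if $a>\ln2$. Appendix B shows that equilibria exist on both sides of this threshold. In pay-your-bid, an arbitrarily small bid wins unless $K$ others arrive, so the expected revenue is exponentially small for every $a<1$.

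The constant has a simple origin. A user near the top of the bid range keeps her bid there only for fear that $K$ others are there too. If $K/2$ users are expected there, this has probability about $e^{-(\ln2-1/2)K}$. She would like to undercut when the lower bidders are absent, which has probability $e^{-(a-1/2)K}$. The two probabilities cross at $a=\ln2$.

### 3.1 Proof of the First Part of Theorem 2

Since bids do not exceed values, the following lemma suffices.

**Lemma 1.** *If, in an equilibrium, the expected number of bids above $r$ is at most $m$, then $\bar b\le2r+6K^3h\,e^m2^{-K}$.*

*Proof.* Put $j=\lfloor K/2\rfloor$ and $B=\binom{2j}{j}\ge2^{K-1}/(K+1)$. Let $\lambda(s)$ be the expected number of bids that are at least $s$, let $\chi(s)$ be the probability that there are at least $K$ such bids, and put $\Phi(s)=\lambda(s)^j/j!$. A Poisson variable $X$ with mean $\lambda$ satisfies $\mathbb E\binom Xi=\lambda^i/i!$. Markov's inequality with $i=j$ and $i=2j$ gives
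$$B\chi(s)\le\min\{\Phi(s),\Phi(s)^2\}.\tag{1}$$

Let $s_0=\max\{2r,(1-1/K)\bar b\}$. We may assume that $s_0<\bar b$. Take $s_0<s<y\le\bar b$, where $y$ is a best response for some value, and let $P$ be the price when the user bids $y$. Suppose that she bids $s$ instead. If at least $K$ others bid at least $s$, she loses at most $h$. Otherwise, by Claim 1, she wins with both bids and saves at least $(P-s)_+$.

For $x\in(s,y)$, consider the event that exactly $j$ others bid at least $x$ and nobody bids in $(r,x)$. Its probability is at least $e^{-m}\Phi(x)$. On this event fewer than $K$ others bid at least $s$, and $P\ge x$ because $(j+1)x>Kr$. Integrating over $x$ and letting $y\to\bar b$, we obtain
$$e^{-m}\int_s^{\bar b}\Phi(x)\,dx\le h\chi(s).\tag{2}$$

Put $g=Be^{-m}/h$ and $J(s)=g\int_s^{\bar b}\Phi$. By (1) and (2), $0<J\le\min\{\Phi,\Phi^2,B\}$ on $(s_0,\bar b)$. Thus $-J'\ge g\max\{J,\sqrt J\}$ almost everywhere, and
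$$g(\bar b-s_0)\le\int_0^B\frac{dz}{\max\{z,\sqrt z\}}=2+\ln B\le K+2.$$
For either value of $s_0$ this gives $\bar b\le2r+K(K+2)/g$. Finally, $2K(K+1)(K+2)\le6K^3$. ∎

### 3.2 Proof of the Second Part of Theorem 2

We may assume that $\delta\le0.1$. Put $a=\ln2+\delta$. Throughout, $K$ is large and the hypotheses of the second part hold.

**Lemma 2.** *The expected number of bids above $\bar b/3$ exceeds $0.6K$.*

*Proof.* Some value $v>r$ has a best response $x$ such that at least $K\ln2$ bids are expected at or above $x$. When $K$ or more such bids arrive, she loses with probability at least $1/(K+1)$. Since $\ln2-1-\ln\ln2<0.06$, Stirling's formula shows that she loses with probability at least $e^{-0.06K}$. A bid just above $\bar b$ always wins, so $\bar b\ge re^{-0.06K}\ge he^{-0.08K}$.

If the lemma failed, Lemma 1 at the level $\bar b/3$ would give $\bar b\le18K^3he^{-0.09K}$, a contradiction. ∎

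It is convenient to index bids by their expected rank. There is a nonincreasing right-continuous function $\beta$ such that the bids are the values of $\beta$ at the points of a rate-one Poisson process on $[0,\infty)$. This pads the bids with zeros, which does not affect any positive bid. Equal bids are ordered by position. Define:

- $N(u)$, the number of points in $[0,u]$;
- $G(u)$, the probability that no point after $u$ wins;
- $L(x)$, the probability that an additional user who bids $x$ loses.

**Lemma 3.** *Suppose that $\bar b\le r/4$. Then for every $u<aK$ we have $\beta(u)>0$ and*
$$r\,L(\beta(u))\le C\,\bar b\,\big(G(u)+e^{-K/4}\big),$$
*where $C$ is an absolute constant.*

*Proof.* It suffices to treat almost every $u$. Indeed, for $u'>u$ we have $\beta(u)\ge\beta(u')$, $L(\beta(u))\le L(\beta(u'))$ and $G(u')\le G(u)+u'-u$.

For almost every $u<aK$, the bid $x=\beta(u)$ is a best response for some value $v_0$. We claim that it is also a best response for some value $v>r$. At most $u<D(r)$ bids are expected above $x$, so some $v>r$ has a best response $x'\le x$. If $v_0<v$, adding the two incentive constraints shows that $x'$ wins at least as often as $x$. By Claim 1 they win equally often, and then their expected payments are equal too. This proves the claim.

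The bid $2\bar b$ always wins and pays at most $r/2$. By Lemma 2 a zero bid wins with probability at most $e^{-0.6K}$, so $x>0$. Switching from $x$ to $2\bar b$ gains at least $r/2$ when $x$ loses. When $x$ wins, the switch costs at most $2\bar b$, and it costs nothing unless the new price exceeds $x$. Hence
$$\tfrac r2L(x)\le2\bar b\,\Pr[\text{the price with an added bid }2\bar b\text{ exceeds }x].\tag{3}$$

Consider the event that $N(0.6K)\ge K/10$ and $N(\kappa K)+1<K/60$. For a small absolute constant $\kappa>0$, Chernoff bounds show that it fails with probability at most $e^{-K/4}$.

On this event, adding the bid $2\bar b$ gives the same price as adding a point anywhere in $[0,\kappa K]$. The two sorted bid vectors agree after index $N(\kappa K)+1$. The indices up to that one yield less than $\bar bK/30$, whereas index $\lceil K/10\rceil$ yields at least $\bar bK/30$ by Lemma 2.

By the Mecke formula [15], adding a uniform point of $[0,\kappa K]$ reweights the law of the process by $N(\kappa K)/(\kappa K)$. This weight is at most $1/\kappa$ on the configurations that arise from our event. If the price exceeds $\beta(u)$, no point after $u$ wins. The probability in (3) is therefore at most $G(u)/\kappa+e^{-K/4}$. ∎

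The next lemma is where $a>\ln2$ is needed. It makes no reference to incentives. Let $Y=\Pr[N(K/2)=K]$. By Stirling's formula, $Y\ge e^{-(\ln2-1/2)K}/(e\sqrt K)$.

**Lemma 4.** *There is a constant $C_\delta$ such that the following holds for all $K$ that are large in terms of $\delta$. For every bid function $\beta$ that is positive on $[0,aK)$, some $u<aK$ satisfies $G(u)+Y\le C_\delta\,L(\beta(u))$.*

The proof is given in Appendix A.

Since $e^{-K/4}\le Y$, Lemmas 3 and 4 give $\bar b\ge r/\max\{4,CC_\delta\}$. By Lemma 2 and a Chernoff bound, with probability at least $1-e^{-K/200}$ there are at least $K/2$ bids above $\bar b/3$. The revenue is then at least $\bar bK/6$, and the price is at least $\bar b/6$. This completes the proof of Theorem 2. ∎

## 4 The Lottery Auction

The collapse exploits two features of the auction. A user who expects to win has almost no reason to bid higher, and one bid can move the price abruptly. We address the first with noise, and the second by rewarding the miner for spreading her choice over several prices.

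Fix $0<\epsilon\le1/10$, and let $p_j=(1+\epsilon)^j$ for $j\in\mathbb Z$. Bids are restricted to $0$ and these prices. Define a distribution on $\mathbb Z$ by
$$w_0=1-\epsilon,\qquad w_d=\frac{\epsilon}{2|d|(|d|+1)}\quad(d\ne0).$$
Note that $\sum_{d\le-m}w_d=\epsilon/(2m)$ for $m\ge1$.

**Definition 1 (The lottery auction).**

1. The miner chooses a block of at most $K$ transactions. She also records finitely many weights $y_t\ge0$, $t\in\mathbb Z$, subject to $\sum_t(y_t+\epsilon y_t^2)\le1$.
2. After the block is fixed, unbiased public randomness selects $t$ with probability $y_t$, and independently $d$ with probability $w_d$. If no $t$ is selected, nothing is confirmed.
3. Every transaction in the block that bids at least $p_{t+d}$ is confirmed and pays $p_{t+d}$ to the miner. The others pay nothing.

The auction has no preferred price level: multiplying all bids by a power of $1+\epsilon$ simply shifts the miner's problem. Put
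$$R_j=p_j\operatorname{num}(\mathbf b,p_j),\qquad S_t=\sum_dw_dR_{t+d},\qquad\rho=\max_jR_j=R(\mathbf b).$$
Whatever block the miner builds, with or without fake bids, her expected income from real users is at most $\sum_ty_tS_t$. She attains this bound by including the $K$ highest real bids. The auction is therefore miner-proof.

We assume that she includes these bids, breaks ties by a fixed order, and chooses $y$ optimally. Let $\operatorname{Rev}(\mathbf b)$ be her expected revenue, and let $v_{\max}=\max_iv_i$.

**Theorem 3.** *Fix any $K\le\infty$ and any joint distribution of the values and bids of $n\ge2$ users. Let $\Gamma$ be the sum of the users' regrets, so that $\Gamma=0$ in an equilibrium. Then, for an absolute constant $C$,*
$$\mathbb E\Big[\big((1-4\epsilon)R(\mathbf v)-\operatorname{Rev}(\mathbf b)\big)_+\Big]\le C\,\frac{\ln^4n}{\epsilon^7}\,\big(\mathbb E\,v_{\max}+\Gamma\big).$$

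For example, let the values be i.i.d. from a fixed bounded distribution that is not concentrated at zero, and let $K/\ln^4n\to\infty$. Then $\mathbb E R(\mathbf v)=\Theta(\min\{K,n\})$, so every equilibrium earns at least $(1-4\epsilon-o(1))\,\mathbb E R(\mathbf v)$. This includes $K=\infty$, where the monopolistic auction earns zero.

The proof applies unchanged if positive bids are limited to a finite interval of the price grid that contains every positive value after rounding down. With finitely many types that game is finite, so it has an equilibrium.

### 4.1 Proof of Theorem 3

We first describe the miner's choice.

**Lemma 5.** *If $\rho>0$, the optimal $y$ is unique, and:*

1. *$\sum_ty_t\ge1/(1+\epsilon)$ and $\operatorname{Rev}(\mathbf b)\ge(1-2\epsilon)\rho$.*
2. *If $y_t>0$, then $\rho/(2n)\le p_t\le\rho$.*
3. *If one bid rises from $p_j$ to $p_{j+1}$, the new optimum $y'$ satisfies $\|y'-y\|_1\le2p_j/(\epsilon\rho)$.*

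*Proof.* Write $\varphi(z)=z+\epsilon z^2$. Since $\sum_tS_t=\sum_jR_j<\infty$, there is a unique $\nu>0$ with $\sum_t\big((S_t/\nu)^2-1\big)_+=4\epsilon$. Set
$$y_t=\frac{(S_t/\nu-1)_+}{2\epsilon}.$$
Then $\sum_t\varphi(y_t)=1$, and $y_t$ is the unique maximizer of $zS_t-\nu\varphi(z)$ over $z\ge0$. So $y$ is the unique optimum. Also $\max_tS_t\ge(1-\epsilon)\rho$ and $y_t\le1$, which gives $\nu\ge(1-\epsilon)\rho/(1+2\epsilon)\ge3\rho/4$.

For item 1, note that $\varphi(y_t)\le(1+\epsilon)y_t$, and that the miner could put weight $1/(1+\epsilon)$ on the largest $S_t$.

For item 2, $y_t>0$ implies $3\rho/4<S_t\le R_t+\epsilon\rho$. Hence $R_t\ge\rho/2$, and so $p_t\le R_t\le np_t$ gives the claim.

For item 3, only $R_{j+1}$ changes, and it grows by at most $p_{j+1}$. Hence $\nu$ does not decrease, and $\sum_t(y'_t-y_t)_+\le p_{j+1}/(2\epsilon\nu)$. Both vectors satisfy $\sum_t\varphi=1$, and $1\le\varphi'\le1+2\epsilon$ on $[0,1]$. The total decrease is therefore at most $1+2\epsilon$ times the total increase. Thus $\|y'-y\|_1\le(1+\epsilon)^2p_j/(\epsilon\nu)\le2p_j/(\epsilon\rho)$. ∎

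Let $m$ be the least integer with $(1+\epsilon)^m\ge4n^2$. Then $m\ge(1+\ln n)/\epsilon$ and $m=O(\epsilon^{-1}\ln n)$. Say that user $i$ *shades* if $(1+\epsilon)^2b_i<v_i$, and let $\hat v_i$ be $v_i$ rounded down to the grid. For each realization, define two sets of shading users:

- $\mathcal A$ contains those whose bid is in the block, is positive, and is at least $\rho(1+\epsilon)^{-6m}$.
- $\mathcal B$ contains the other shading users who have $v_i\ge\rho/n^2$ and would enter the block by bidding $\hat v_i$.

Let $V_{\mathcal A}$ and $V_{\mathcal B}$ be the total values of these sets.

**Lemma 6.** *$\rho\ge R(\mathbf v)/(1+\epsilon)^2-V_{\mathcal A}-V_{\mathcal B}$.*

*Proof.* We may assume that $\rho<R(\mathbf v)/(1+\epsilon)^2$. Consider the $k$ winners and the price $p$ of the monopolistic auction on $\mathbf v$. Each winner has $v_i\ge p\ge R(\mathbf v)/n\ge\rho/n^2$. Each would enter the block by bidding $\hat v_i$, since otherwise $\rho\ge Kp/(1+\epsilon)$.

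So if $s$ of these winners shade, all $s$ lie in $\mathcal A\cup\mathcal B$, and $sp\le V_{\mathcal A}+V_{\mathcal B}$. The bids of the remaining winners give $\rho\ge(k-s)p/(1+\epsilon)^2$. ∎

We bound $V_{\mathcal A}$ and $V_{\mathcal B}$ using three deviations. For each one, the expected unilateral gains sum to at most $\Gamma$.

**Raising the bid by one step.** Let a shading user who bids $p_j$ bid $p_{j+1}$ instead. If she was outside the block, she cannot be harmed. Otherwise her payoff at every price lies in $[0,v_i]$, so by Lemma 5 the change in $y$ costs her at most $2b_iv_{\max}/(\epsilon\rho)$. The $k$-th highest bid in the block is at most $\rho/k$. These costs therefore sum to at most $2(1+\ln n)v_{\max}/\epsilon\le2mv_{\max}$.

With $y$ held fixed, a shading user in the block gains $v_i-p_{j+1}\ge\epsilon v_i/(1+\epsilon)$ whenever the price is $p_{j+1}$. If $i\in\mathcal A$, then $|j+1-t|<6m$ for every $t$ with $y_t>0$. That price then has probability at least $\epsilon/(72(1+\epsilon)m^2)$. Hence
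$$\frac{\epsilon^2}{100m^2}\,\mathbb E V_{\mathcal A}\le2m\,\mathbb E v_{\max}+\Gamma.\tag{4}$$

**Bidding the value.** Let a shading user bid $\hat v_i$. Her new utility is nonnegative.

Before deviating, a user $i\in\mathcal B$ can win only if $d<-5m$, so her utility is at most $\epsilon v_i/(10m)$. After deviating, the monopolistic revenue of the bids is at most $\rho+v_i\le2n^2v_i$. By Lemma 5, the price is then at most $v_i/2$ whenever some $t$ is selected and $d\le-m$. Her new utility is at least $\epsilon v_i/(4(1+\epsilon)m)\ge\epsilon v_i/(5m)$.

The users in $\mathcal A$ lose at most $V_{\mathcal A}$ in total, and those with $v_i<\rho/n^2$ lose at most $\rho/n$ in total. All other shading users stay outside the block. Hence
$$\frac{\epsilon}{10m}\,\mathbb E V_{\mathcal B}\le\mathbb E V_{\mathcal A}+\frac{\mathbb E\rho}{n}+\Gamma.\tag{5}$$

**Bidding zero.** This gives utility zero, and the users' total utility is at most $nv_{\max}-\rho/2$. Hence
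$$\frac{\mathbb E\rho}{n}\le2\,\mathbb E v_{\max}+\Gamma.\tag{6}$$

Together, (4)–(6) give $\mathbb E[V_{\mathcal A}+V_{\mathcal B}]=O(m^4/\epsilon^3)\,(\mathbb E v_{\max}+\Gamma)$. By Lemmas 5 and 6, every realization satisfies $\operatorname{Rev}(\mathbf b)\ge(1-4\epsilon)R(\mathbf v)-V_{\mathcal A}-V_{\mathcal B}$. This proves Theorem 3. ∎

## 5 Multiple Bids per User

A user might also submit decoy transactions in order to move the price. Suppose that each user submits at most $q$ bids. One of them, $b_i$, carries her transaction, and she pays for all of her bids that are confirmed. Her regret now ranges over changes to her whole list.

**Corollary 1.** *Theorem 3 holds in this model with $qn$ in place of $n$.*

*Proof.* Replace $n$ by $qn$ throughout, and define shading through $b_i$. In the second and third deviations the user also withdraws her decoys. The same bounds hold, because decoy payments only lower her original utility.

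For the first deviation, let $\sigma_i$ be the sum of her bids in the block. At each fixed price, raising $b_i$ does not lower her payoff. If $b_i$ is in the block, her payoffs are at most $\max\{v_i,\sigma_i\}$ in absolute value, and $b_i\le\min\{v_i,\sigma_i\}$. Otherwise her original payoffs are at most $\sigma_i$ in absolute value, and $b_i\le v_i$. In both cases the change in $y$ costs her at most $2\sigma_iv_{\max}/(\epsilon\rho)$. Since $\sum_i\sigma_i\le\rho(1+\ln(qn))$, inequality (4) is unchanged. ∎

## 6 Discussion

The lottery auction is not exactly truthful. Without burning, exact truthfulness would amount to hard-coding the price. The following observation, in the spirit of [1], makes this precise.

**Claim 2.** *Consider an anonymous mechanism that is truthful, individually rational and miner-proof, and whose payments are nonnegative and go entirely to the miner. For every $H>1$ there is $v\in[1,H]$ such that, for all $n$, its revenue from $n$ users of value $v$ is at most $nv/\ln H$.*

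*Proof.* Let $\pi(v)$ be the expected payment of a lone user who bids $v$. A user who bids $v$ never pays more than $\pi(v)$ in expectation, since a miner who faces her alone could fake all the other bids. Now draw a lone user's value with $\Pr[v\ge x]=1/x$ on $[1,H]$. No posted price earns more than $1$, so neither does any truthful and individually rational mechanism [20]. Thus $\int_1^H\pi(v)v^{-2}\,dv\le1$, and some $v$ has $\pi(v)\le v/\ln H$. ∎

### 6.1 Limitations

Theorems 1 and 2 concern exact equilibria with real-valued bids, and the deviations behind them can have very small gains. They are consistent with the approximate equilibria of [16, 25], and do not say how quickly actual bids would fall. Theorem 3 also covers approximate equilibria, through $\Gamma$.

Our constants are large, so the revenue guarantees are asymptotic. The lottery auction may spend block space on transactions that are not confirmed. Patient users, far-sighted miners and collusion between the miner and users are outside our model.

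### 6.2 Future Work

Theorem 2 locates the threshold exactly, but bounds the price only up to constant factors. We do not know whether the revenue in Example 2 is asymptotically the full monopolistic revenue when $a>\ln2$. Existence of equilibria for general demand, and the best additive loss in Theorem 3, also remain open.

## Appendix A. Proof of Lemma 4

### A.1 Two Auxiliary Claims

**Claim 3.** *Let $\tau_1<\tau_2<\cdots$ be the points of a rate-one Poisson process. Let $M\ge1$ and $t_j\le Mj$ for all $j\ge1$. Then*
$$\Pr[\tau_{j+1}>t_j\text{ for all }j]\le8M\,\Pr[\tau_j>t_j\text{ for all }j].$$

*Proof.* Let $E$ be the event on the right. The law of $(\tau_2,\tau_3,\dots)$ has density $\tau_1$ with respect to the law of $(\tau_1,\tau_2,\dots)$. So the left side equals $\mathbb E[\tau_1\mathbf 1_E]$.

Let $k$ be the last index with $\tau_k\ge2Mk$. By the law of large numbers there are finitely many such indices. If there is none, then $\tau_1<2M$. Otherwise $\tau_k<\tau_{k+1}<4Mk$.

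Condition on $k$ and on $\tau_k,\tau_{k+1},\dots$. The earlier points are $k-1$ independent uniform points of $[0,\tau_k]$, so $\tau_1$ has conditional mean $\tau_k/k\le4M$. Daniels' theorem [8] states that the order statistics of $l$ uniform points of $[0,1]$ satisfy $U_{(j)}>\theta j/l$ for all $j$ with probability $1-\theta$, for $0\le\theta\le1$. Take $\theta=M(k-1)/\tau_k\le1/2$. The first $k-1$ constraints of $E$ then hold with conditional probability at least $1/2$, and the remaining constraints are determined by the conditioning. Hence $\mathbb E[\tau_1\mathbf 1_E]\le8M\Pr[E]$. ∎

Fix a position $u$, and call the points in $[0,u]$ the *head*. Suppose that the head has $n<K$ points, whose bids have monopolistic revenue $A$. Write the later points as $u+\tau_1<u+\tau_2<\cdots$. For $1\le j\le K-n$ put
$$T_j=\sup\{t\ge0:(n+j)\beta(u+t)\ge A\},\qquad\sup\emptyset=0.$$
These numbers are nondecreasing in $j$. Up to a null event, no point after $u$ wins exactly when $\tau_j>T_j$ for all $j\le K-n$.

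Call the head *$M$-regular* if $(n+1)\beta(u)<A$ and $T_j\le Mj$ for all $j\le K-n$.

**Claim 4.** *Given an $M$-regular head, where $M\ge1$, the probability that no point after $u$ wins is at most $16M$ times the probability that an added bid $\beta(u)$ loses.*

*Proof.* Suppose that $\tau_j>T_{j+1}$ for all $j<K-n$. After the bid $\beta(u)$ is added, every index above $n$ yields less than $A$. The price is then at least $A/n>\beta(u)$, so the added bid loses. Apply Claim 3 with $t_j=T_{j+1}\le2Mj$ for $j<K-n$, and $t_j=0$ otherwise. ∎

### A.2 Choosing the Position

Choose $M\ge1$ so large that $\theta=(M-1)/2-\ln M$ satisfies
$$\theta\ge\ln3,\qquad\frac{2\theta}{M}\Big(\ln2-\frac12+\frac\delta4\Big)>\ln2-\frac12.\tag{7}$$
Put $Q=12M/\delta$ and $u_2=(\ln2+3\delta/4)K$. All asymptotic bounds below are uniform in $\beta$.

We may set $\beta=0$ on $[3K,\infty)$, since this changes $G$ and $L$ by at most $\Pr[N(3K)<K]\le e^{-0.9K}=o(Y)$.

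Let $w$ maximize $\beta(z-)\,e^{z/(QK)}$ over $z\in[K/2,3K]$. The maximum is attained because this function is upper semicontinuous. There are two cases. Either the bids fall steadily after $w$, or they are nearly constant over a long range.

**Case 1: $w\le u_2$.** Put $b=\beta(w-)$, so that $\beta(w+t)\le be^{-t/(QK)}$ for all $t\ge0$. Take $\mu=11Q$ and $u=w+\mu<aK$, and write $L=L(\beta(u))$.

Since $\beta(u)<b$, we have $L\ge\Pr[N(w)\ge K]\ge Y$. Also $(w/u)^K\ge e^{-2\mu}$, which gives $\Pr[N(u)\ge K]\le e^{2\mu}L$. A Chernoff bound gives $\Pr[N(u)<K/10]\le e^{-0.23K}=o(Y)$.

Now condition on $N(u)=n$, where $K/10\le n<K$. With probability at least $e^{-2\mu}$, the whole head lies before $w$. Conditioning on this event stochastically increases $A$, so it can only increase the probability that no point after $u$ wins.

On this event $A\ge nb$. Thus $(n+j)\beta(u+t)\ge A$ implies
$$1+\frac jn\ge e^{(\mu+t)/(QK)},\qquad\text{and hence}\qquad\mu+t\le10Qj.$$
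This is impossible for $j=1$, and gives $T_j\le10Qj$ in general. So the head is $10Q$-regular. By Claim 4,
$$G(u)\le(1+160Q)\,e^{2\mu}L+o(Y),$$
which proves the lemma in this case.

**Case 2: $w>u_2$.** Here
$$\beta(u_2)\ge\beta(w-)\ge\beta(K/2)\,e^{-3/Q}.\tag{8}$$

We first deal with ties. Random tie-breaking places an added bid $\beta(z)$ uniformly in the level set of $\beta$ that contains $z$, independently of the process. Call $z$ *early* if this placement is at or after $z$ with probability at least $\delta/4$. The left endpoint of a level set is early.

Let $u_1$ be the larger of $K/2$ and the left endpoint of the level set that contains $(1/2+\delta/4)K$. Then $u_1$ is early and $u_1\le(1/2+\delta/4)K$.

Let $u$ minimize $\beta(z)\,e^{z/(MK)}$ over $z\in[u_1,u_2]$. The minimum is attained by lower semicontinuity. Either $u=u_1$ or $u$ is a left endpoint, so $u$ is early. Writing $L=L(\beta(u))$, we get
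$$L\ge\frac\delta4\Pr[N(u)\ge K]\ge\frac\delta4Y.\tag{9}$$
By (8), $u-u_1\le3MK/Q=\delta K/4$. So $\ell=u_2-u$ is at least $(\ln2-1/2+\delta/4)K$. By the choice of $u$,
$$\beta(u+t)\ge\beta(u)\Big(1-\frac t{MK}\Big)\qquad\text{for }0\le t\le\ell.$$

Consider a head with $n=K-i$ points, where $i\ge2$. Write $A=(n+\xi)\beta(u)$, with $\xi\ge0$. Then $T_j=0$ for $j<\xi$. Since $n+j\le K$, the last display gives
$$T_j\ge\min\{\ell,M(j-\xi)\}\qquad\text{for }\xi\le j\le i.\tag{10}$$
Let $j^*=\min\{i,\lfloor2\ell/M\rfloor\}\ge2$. There are two possibilities.

- Some $j\in[j^*,i]$ has $T_j\ge Mj/2$. We have $\mathbb E\,e^{(1-1/M)\tau_j}=M^j$, so the probability that no point after $u$ wins is at most $\Pr[\tau_j>Mj/2]\le e^{-\theta j^*}$. By (7), this is at most $3^{-i}+o(Y)$.
- Every $j\in[j^*,i]$ has $T_j<Mj/2$. As $Mj^*/2\le\ell$, inequality (10) forces $\xi>j^*/2\ge1$. Thus $(n+1)\beta(u)<A$. Moreover $T_j=0$ for $j\le j^*/2$, and $T_j\le T_{j^*}\le Mj$ for $j^*/2<j\le j^*$. The head is $M$-regular.

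Summing over heads and using Claim 4,
$$G(u)\le\Pr[N(u)\ge K-1]+\sum_{i\ge2}3^{-i}\Pr[N(u)=K-i]+16ML+o(Y).$$
Since $u\ge K/2$, we have $\Pr[N(u)=K-i]\le2^i\Pr[N(u)=K]$. The first two terms therefore sum to at most $5\Pr[N(u)\ge K]$. Inequality (9) completes the proof. ∎

## Appendix B. Equilibria Exist in Example 2

**Claim 5.** *Suppose that all users have value $h$, that the expected number of users is $m\in[K/2,K]$, and that $K$ is large. Then the game of Section 3 has an equilibrium.*

*Proof.* Restrict bids to the multiples of $2^{-i}h$ in $[0,h]$. This game has an equilibrium [21]. Let $\Lambda_i$ be the mean measure of its bids, and $U_i$ its utility. Along a subsequence, $\Lambda_i\to\Lambda$ weakly and $U_i\to U$. By Claim 1, a bid in $[(1-1/K)h,(1-1/(2K))h]$ wins whenever fewer than $K$ others arrive. Hence $U\ge h/(6K)>he^{-m}$. We show that $\Lambda$ has no atoms.

Suppose first that $b\in[0,h)$ is an atom, and that there is no atom in $(0,(1-1/K)b]$. Draw $x$ from $\Lambda_i$ restricted to $(b-\eta,b+\eta)$, and switch to a grid bid $y\in[b+\eta,b+2\eta]$.

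With probability bounded below independently of $\eta$ and of large $i$, exactly $K$ others arrive and all bid in $(b-\eta,b+\eta)$. By symmetry $x$ then loses with probability at least $1/(K+1)$, whereas $y$ wins. This gain stays bounded away from zero as $\eta\to0$.

When $x$ wins, the switch costs at most $3\eta$, unless $b>0$ and the price jumps from another user's bid $p<x$ into $(x,y]$. If there are $k$ winners before the jump and $k'$ after it, then $k'x\le kp<k'y$. So $k'<k$, and $p$ is within $2\eta$ of $k'b/k$. None of these finitely many points is an atom. The probability of a jump therefore vanishes as $i\to\infty$ and then $\eta\to0$. The switch is profitable, a contradiction.

In particular, $0$ is not an atom. A bid $x$ wins only if all other bids are at most $Kx$. So if $0$ were in the support of $\Lambda$, we would have $U\le he^{-m}$. The support is therefore bounded away from $0$. An atom close enough to the infimum of the atoms in $(0,h)$ would satisfy the condition above, so there are no such atoms.

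Finally, suppose that $h$ is an atom. Switch from a bid in $(h-\eta,h]$ to a grid bid $h-\eta'$, where $\eta<\eta'$. This saves at least $\eta'-\eta$ when the user is alone. By Claim 1 it costs at most $\eta$, unless another bid lies in $[h-\eta',h-\eta]$, in which case it costs at most $\eta'$. As $i\to\infty$ and $\eta\to0$, the net gain is at least $\eta'\big(e^{-m}-\Lambda([h-\eta',h))\big)$. This is positive for small $\eta'$, a contradiction.

Since $\Lambda$ has no atoms, ties between bids or between revenues have probability zero. Expected utility is thus jointly continuous in the bid and the measure at $(x,\Lambda)$, for every $x>0$. Every bid in $(0,h]$ earns at most $U$ against $\Lambda$, and every bid in its support earns $U$. A zero bid earns $he^{-m}<U$, and bids above $h$ never help. Hence $\Lambda$ is an equilibrium. ∎
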